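\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Hardness of Approximating Zero Forcing and Minimal Input Structural Modifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well one can approximate the smallest change to an input pattern that makes a system strongly structurally controllable. We prove two lower bounds, both for undirected networks with $n$ states and maximum degree three, and for every fixed $\epsilon>0$. First, if the input pattern is initially zero, the optimum is the zero forcing number of the network, which is also the least number of inputs that suffices. We show that no polynomial-time algorithm approximates this number within $(\log n)^{1/2-\epsilon}$, unless every problem in NP has a quasi-polynomial-time algorithm. Under the Exponential Time Hypothesis, the bound improves to $\Omega(\sqrt{\log n}/\log\log n)$. Second, for a general initial input pattern with at most $n$ columns, approximation within $n^{2-\epsilon}$ is NP-hard, even when a feasible solution is supplied. The exponent two is optimal.
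\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, zero forcing, pattern matrices, input selection, hardness of approximation
\end{IEEEkeywords}

\section{Introduction}
In many networked systems, the interconnections are known but their strengths are not. Such a system is \emph{strongly structurally controllable} if it is controllable for every admissible choice of the strengths~\cite{mayeda,jia}. When this property fails, a designer would like to restore it by altering few connections between inputs and states. Joseph, Moothedath, and Lin~\cite{joseph} formulated this \emph{minimal structural modification} problem and proposed two algorithms for it. Their greedy algorithm is fast but can be arbitrarily far from optimal. Their Markov chain Monte Carlo (MCMC) algorithm is optimal in the limit but has no polynomial bound on its running time. This leaves the question of whether any algorithm is both fast and close to optimal.

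The question contains an older one. For an undirected network $G$ with no inputs attached, the problem is to find a smallest zero forcing set of $G$~\cite{aim,monshizadeh}. Its size $Z(G)$ is NP-hard to compute~\cite{aazami,yang}, as are its directed analogues~\cite{chapman,trefois}. Greedy and stochastic methods for it appear in~\cite{abbas,yashashwi}. Cameron, Janssen, Mathew, and Zhang~\cite{cameron} approximate $Z(G)$ within $w+1$, given a path decomposition of width $w$.

Strong lower bounds are known for several neighboring problems. They include sparse actuation of a numerically specified system~\cite{olshevsky}, uniquely restricted matching~\cite{mishra}, and power domination~\cite{stilp}. In the last of these, one selected vertex colors its whole neighborhood, and this change is known to alter the complexity of forcing sharply~\cite{goettlicher}. Zero forcing for nonsymmetric patterns contains directed feedback vertex set, for which a recent preprint proves NP-hardness of every constant factor~\cite{dfvs}. To the best of our knowledge, no inapproximability factor that grows with the network size was known for $Z(G)$, or for the modification problem. Our contributions are as follows.
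\begin{itemize}
\item In Section~\ref{sec:problem}, Theorem~\ref{thm:zf} shows that $Z(G)$ has no polynomial-time $(\log n)^{1/2-\epsilon}$-approximation on connected graphs of maximum degree three, unless NP has quasi-polynomial-time algorithms. The same bound applies to the least number of inputs for which the modification problem is feasible.
\item Theorem~\ref{thm:mod} shows that the general modification problem is NP-hard to approximate within $n^{2-\epsilon}$, even with at most $n$ inputs and a known feasible solution. On such instances the ratio $n^2$ is trivial.
\item In Section~\ref{sec:construction}, we develop the reduction. Its main step is a product construction that turns the constant gap of the PCP theorem into a gap of order $\sqrt{s/\log s}$, while raising the instance size to a power $O(s)$ (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Notation and Preliminaries}
A pattern matrix $\cl{M}\in\{0,*,?\}^{p\times q}$ stands for the set $\bb{P}(\cl{M})$ of real matrices that vanish at its $0$ entries and are nonzero at its $*$ entries. It has \emph{full row rank} if all these matrices do. A system $(\cl{A},\cl{B})$ is strongly structurally controllable if every pair in $\bb{P}(\cl{A})\times\bb{P}(\cl{B})$ is controllable. The pattern $\cl{Q}(\cl{A})$ is obtained from $\cl{A}$ by changing each diagonal $0$ to $*$ and every other diagonal entry to $?$.

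The \emph{color change rule} starts with all rows of a pattern white. If a column has a $*$ in one white row and $0$ in all other white rows, it may color that row black. Each column therefore colors at most one row.

\begin{theorem}[\cite{jia}]\label{thm:jia}
The system $(\cl{A},\cl{B})$ is strongly structurally controllable if and only if $[\cl{A}\;\;\cl{B}]$ and $[\cl{Q}(\cl{A})\;\;\cl{B}]$ have full row rank. A pattern has full row rank if and only if the color change rule can color all its rows.
\end{theorem}

For simple undirected graphs, the rule takes the following form.

\begin{defn}
A black vertex with exactly one white neighbor may \emph{force} that neighbor to become black. A \emph{coloring sequence} of a graph $G$ starts with all vertices white and colors all of them, one per turn. At each turn, a vertex is either forced or declared a \emph{seed}. The seeds form a \emph{zero forcing set}, and $Z(G)$ is the least possible number of seeds.
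\end{defn}

Moving all seeds to the start keeps every force valid, so this agrees with the usual definition~\cite{aim}. We call a graph \emph{subcubic} if its maximum degree is at most three. All logarithms are natural. Each clause of a 3CNF formula has three literals, not necessarily distinct.

We use the PCP theorem and explicit expanders.

\begin{theorem}[\cite{as,almss}]\label{thm:pcp}
There are a constant $\gamma\in(0,1)$ and a polynomial-time map from CNF formulas $\psi$ to 3CNF formulas $\varphi$ with the following property. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment falsifies at least a fraction $\gamma$ of the clauses of $\varphi$.
\end{theorem}

\begin{theorem}[see \cite{dinur}]\label{thm:exp}
There is a constant $d$ such that, on any finite vertex set $V$, one can construct in polynomial time a loopless multigraph of maximum degree at most $d$ in which at least $|X|$ edges leave every set $X$ with $|X|\le|V|/2$.
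\end{theorem}

This form follows from any constant-degree expander family with one graph of each size, by deleting loops and repeating each edge a constant number of times. Finally, the Exponential Time Hypothesis (ETH)~\cite{eth} implies that satisfiability of 3CNF formulas on $v$ variables cannot be decided in time $2^{o(v)}$.

\section{Minimal Structural Modification Problem}\label{sec:problem}
Let $\bar{\cl{A}}\in\{0,*,?\}^{n\times n}$ and $\bar{\cl{B}}\in\{0,*,?\}^{n\times m}$. A pattern $\cl{B}\in\{0,*,?\}^{n\times m}$ is \emph{feasible} if $(\bar{\cl{A}},\cl{B})$ is strongly structurally controllable. The problem of~\cite{joseph} is to attain
\begin{equation}\label{eq:problem}
\opt(\bar{\cl{A}},\bar{\cl{B}})=\min_{\cl{B}\text{ feasible}}\dist(\cl{B},\bar{\cl{B}}),
\end{equation}
where $\dist$ counts the entries in which two patterns differ. An algorithm approximates a minimum \emph{within} $\rho(n)$ if, for all large $n$, it returns a number between the minimum and $\rho(n)$ times the minimum. Our lower bounds thus also cover algorithms that return a solution.

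For a graph $G$ on $\{1,\ldots,n\}$, let $\cl{A}(G)$ have a $*$ in position $(i,j)$ if $i=j$ or $ij$ is an edge, and $0$ elsewhere. All our state patterns have this form. The results also hold with $?$ on the diagonal, since this leaves the feasible input patterns unchanged. The next proposition is essentially known~\cite{monshizadeh,trefois,joseph}.

\begin{prop}\label{prop:link}
Let $\bar{\cl{A}}=\cl{A}(G)$. Then \eqref{eq:problem} is feasible if and only if $m\ge Z(G)$. In that case, $\opt(\bar{\cl{A}},0)=Z(G)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:link}.
\end{proof}

Our first main result concerns this basic case.

\begin{theorem}\label{thm:zf}
Consider connected subcubic graphs $G$ on $n$ vertices.
\begin{enumerate}
\item Fix $\epsilon\in(0,1/2)$. No polynomial-time algorithm approximates $Z(G)$ within $(\log n)^{1/2-\epsilon}$, unless every problem in NP can be solved in time $2^{(\log\nu)^{O(1)}}$ on inputs of length $\nu$.
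\item There is a constant $\kappa_0>0$ such that, under ETH, no polynomial-time algorithm approximates $Z(G)$ within $\kappa_0\sqrt{\log n}/\log\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:zf}.
\end{proof}

By Proposition~\ref{prop:link}, both bounds apply to the least number of inputs, even if each input may act on many states. They also apply to \eqref{eq:problem} with $\bar{\cl{B}}=0$ and $m=n$, where feasibility is automatic. This is the setting of the example in~\cite{joseph} that defeats the greedy algorithm. Under either assumption of the theorem, every polynomial-time algorithm has an unbounded ratio there.

A nonzero initial pattern gives a much stronger bound.

\begin{theorem}\label{thm:mod}
For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish
\[
\opt(\bar{\cl{A}},\bar{\cl{B}})\le n^{\epsilon}
\quad\text{from}\quad
\opt(\bar{\cl{A}},\bar{\cl{B}})\ge n^2/450 .
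\]
This holds even if $\bar{\cl{A}}=\cl{A}(G)$ for a subcubic graph $G$, $\bar{\cl{B}}\in\{0,*\}^{n\times m}$ with $m\le n$, and a feasible pattern is part of the input.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mod}.
\end{proof}

Since $\epsilon$ is arbitrary, approximation within $n^{2-\epsilon}$ is NP-hard. Conversely, one can return $\bar{\cl{B}}$ if it is feasible and the supplied pattern otherwise. This has ratio at most $nm\le n^2$, so the exponent is optimal. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the ratio $n^{2-\epsilon}$ with probability $2/3$. This covers polynomial-time runs of the MCMC algorithm of~\cite{joseph}, even from a feasible start.

\section{Hardness Constructions}\label{sec:construction}
We first translate zero forcing into an ordering problem. We then encode a formula in that problem, and finally amplify the gap.

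\subsection{Rail Systems}
A \emph{rail system} consists of a finite set of \emph{points} and a collection of \emph{lines}. Each line is a nonempty sequence of points, and each point occurs once or twice in total. A \emph{timing} $\tau$ assigns a real number to each point. A \emph{run} is a block of consecutive entries of a line on which $\tau$ is strictly increasing or strictly decreasing. A single entry is a run in either direction. Let $\mu$ be the least number of runs that partition all the lines, minimized over all timings.

The \emph{graph} of the system has, for each line $(p_1,\ldots,p_k)$, a separate path
\[
u_0,\ v_1,\ u_1,\ v_2,\ \ldots,\ v_k,\ u_k .
\]
We call $v_i$ a \emph{station} of $p_i$, and we call the $u_i$ \emph{spacers}. If a point has two stations, they are joined by an edge. The graph is simple and subcubic, and its leaves are the two end spacers of each line.

In a coloring sequence, call a vertex \emph{regular} if it is forced and also performs a force. The next proposition rests on the standard view of forces as disjoint chains~\cite{barioli}. It is close in spirit to the description of such chains by forbidden cycles in~\cite{cameron}.

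\begin{prop}\label{prop:rails}
Let $G$ be the graph of a rail system. Then $\mu/2\le Z(G)\le2\mu$. In addition, the following hold.
\begin{enumerate}
\item[(a)] If every line is a run of some timing, then the leaves at the early ends of the lines form a zero forcing set.
\item[(b)] In a coloring sequence with $z$ seeds, at most $2z$ vertices are irregular, and these include all leaves. Let $\tau(p)$ be the turn at which the last station of $p$ is colored. Cutting the lines at the irregular spacers gives runs of $\tau$. Inside each run, the forces travel along the path in the direction of increasing $\tau$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:rails}.
\end{proof}

\subsection{The Checker}
Let $\varphi$ be a 3CNF formula with $r$ clauses, and let $M\ge1$ be an integer. We write $+1$ for true and $-1$ for false. Each clause $C$ has five \emph{symbols} $C_1,C_2,C_3,C_\top,C_\bot$, and $\Sigma$ is the set of all $5r$ symbols. For $i\le3$, the symbol $C_i$ is the occurrence of a variable in the $i$th literal of $C$. We put $e(C_i)=+1$ if that literal is positive and $e(C_i)=-1$ otherwise. An assignment defines a map $\xi:\Sigma\to\{\pm1\}$, where $\xi(C_i)$ is the value of the variable, $\xi(C_\top)=+1$, and $\xi(C_\bot)=-1$.

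A \emph{channel} is a pair $(\sigma,c)$ of a symbol $\sigma\in\Sigma$ and a \emph{level} $c\in\{-M,\ldots,M\}$. We partition the channels into \emph{classes}. The occurrences of one variable at one level form a class. For $-M-1\le c\le M$, the class $H_c$ consists of all channels of the form $(C_\top,c)$ or $(C_\bot,c+1)$. As in~\cite{py}, we place an expander from Theorem~\ref{thm:exp} on each class.

An \emph{orientation} $y$ gives each channel a value in $\{\pm1\}$. A \emph{test} is a list of distinct channels $\omega_1,\ldots,\omega_k$ with signs $e_1,\ldots,e_k$. The orientation \emph{fails} the test if the numbers $e_iy(\omega_i)$ are all equal, and \emph{passes} it otherwise. There are three kinds of tests.
\begin{itemize}
\item \emph{Equality tests.} For each expander edge, take its two channels, with signs $+1,-1$.
\item \emph{Clause tests.} For each clause $C$ and each level $|c|<M$, take the channels of $C_\top,C_\bot,C_1,C_2,C_3$ at level $c$, with signs $-1,+1,e(C_1),e(C_2),e(C_3)$.
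\item \emph{End tests.} For each clause $C$, take $(C_\top,-M)$ and $(C_\bot,M)$, with signs $+1,+1$.
\end{itemize}
A channel lies in at most $d$ equality tests and at most one other test.

We realize each test by a cycle of points. Encoding not-all-equal conditions by orderings goes back to Opatrny~\cite{opatrny}. For a test with $k$ channels, create new points $p_1,\ldots,p_k$, and put $p_{k+1}=p_1$. Give $\omega_i$ the pair $(p_i,p_{i+1})$ if $e_i=+1$, and the pair $(p_{i+1},p_i)$ otherwise.

Fix an order of the equality tests. The \emph{track} of a channel is the following sequence: a new point of its own, then its pairs from equality tests in that order, and then its remaining pair, if any. The \emph{checker} is the collection of all tracks. A track has at most $2d+3$ entries, and each point occurs at most twice in the checker.

A \emph{step} is a pair $(p,p')$ of consecutive entries. The \emph{steps of a test} are the $k$ pairs above. A timing \emph{follows} $y$ on a step $(p,p')$ of the track of $\omega$ if
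\[
y(\omega)\bigl(\tau(p')-\tau(p)\bigr)>0 .
\]

\begin{prop}\label{prop:checker}
The checker has the following properties.
\begin{enumerate}
\item[(a)] If a timing follows $y$ on all steps of a test, then $y$ passes that test.
\item[(b)] If $y$ is constant on each class, then some timing with values in $[0,1)$ follows $y$ on every step of every track, except possibly the steps of failed tests.
\item[(c)] Let $\xi$ come from a satisfying assignment, and let $S$ be an even integer. The orientation
\begin{equation}\label{eq:yS}
y_S(\sigma,c)=\sgn\bigl(S+\xi(\sigma)+2c\bigr)
\end{equation}
is constant on each class and passes all equality and clause tests. If $|S|<2M$, it also passes all end tests.
\item[(d)] Let $y$ be constant on each class, with different values on $H_{c-1}$ and $H_c$ for some $|c|<M$. Then some assignment falsifies exactly those clauses whose tests at level $c$ are failed by $y$.
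\item[(e)] If every assignment falsifies at least $\gamma r$ clauses, then every orientation fails at least $\gamma r$ tests.
\end{enumerate}
Parts (a)--(d) remain true if the end tests are left out of the construction.
\end{prop}
\begin{proof}
See Appendix~\ref{app:checker}.
\end{proof}

\subsection{The Product Construction}\label{sec:product}
Let $s\ge3$ be odd, and put
\[
M=\bigl\lceil\sqrt{s\log s}\,\bigr\rceil,\qquad R=sM .
\]
For $x\in\Sigma^s$, let $x_{-j}$ denote $x$ without its $j$th coordinate. Take a disjoint copy of the checker for each triple $(j,x_{-j},q)$, where $1\le j\le s$, $x_{-j}\in\Sigma^{s-1}$, and $q\in\{0,\ldots,R-1\}$.

A \emph{route} is indexed by $(x,c,q_0)$, where $x\in\Sigma^s$, $c$ is a level, and $q_0\in\{0,\ldots,R-1\}$. It is the concatenation, for $j=1,\ldots,s$, of the track of $(x_j,c)$ in the copy
\begin{equation}\label{eq:route}
(j,\ x_{-j},\ q_j),\qquad q_j=(q_0+jc)\bmod R .
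\end{equation}
A copy and one of its channels determine $x$, $c$, and $q_0$. Hence every track of every copy lies on exactly one route. We concatenate all routes, in any order, into a single line. The graph of this rail system is a path with a matching added, so it is connected and subcubic.

The idea is as follows. If the formula is far from satisfiable, every timing has $\Omega(r)$ breaks between runs in each copy. A copy has $O(rM)$ tracks and a route visits $s$ copies, so there are $\Omega(s/M)$ breaks per route. If the formula is satisfiable, we direct each route by a majority vote of its $s$ symbols, biased by its level. Inside a copy, only one vote varies and the others add up to a fixed number $S$. The copy then sees the orientation \eqref{eq:yS}. Since $S$ is typically of order $\sqrt{s}$, almost all copies pass every test, and $O(1)$ breaks per route suffice on average.

\begin{theorem}\label{thm:gap}
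There is a constant $\kappa>0$ with the following property. Given a CNF formula $\psi$ of length $\nu\ge2$ and an odd integer $s\ge3$, one can construct in time $\nu^{O(s)}$ a number $k>0$ and a connected subcubic graph $G$ with at least $5^s$ vertices such that
\begin{align*}
\psi\text{ is satisfiable}&\ \Longrightarrow\ Z(G)\le k,\\
\psi\text{ is unsatisfiable}&\ \Longrightarrow\ Z(G)\ge\kappa\sqrt{s/\log s}\;k .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\section{Conclusion}
We proved limits on efficient input design for strong structural controllability in undirected subcubic networks. The zero forcing number cannot be approximated within $(\log n)^{1/2-\epsilon}$ unless NP has quasi-polynomial-time algorithms. The cost of modifying a given input pattern cannot be approximated within $n^{2-\epsilon}$ unless $\mathrm{P}=\mathrm{NP}$. The second bound has the optimal exponent, but we prove no matching algorithm for the first. It remains to decide whether zero forcing has a polylogarithmic approximation. Also, the instances in Theorem~\ref{thm:mod} have no spare inputs, and we do not determine the best ratio when spare inputs are available.

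\appendices

\section{Proof of Proposition~\ref{prop:link}}\label{app:link}
The pattern $\cl{Q}(\bar{\cl{A}})$ is $\bar{\cl{A}}$ with $?$ on the diagonal, so $\bb{P}(\bar{\cl{A}})\subseteq\bb{P}(\cl{Q}(\bar{\cl{A}}))$. By Theorem~\ref{thm:jia}, $\cl{B}$ is feasible exactly when the color change rule can color all rows of $[\cl{Q}(\bar{\cl{A}})\;\;\cl{B}]$. The same criterion holds if $\bar{\cl{A}}$ itself has $?$ on the diagonal.

Column $u$ of $\cl{Q}(\bar{\cl{A}})$ can color row $v$ exactly when $u$ is black and $v$ is its only white neighbor. A successful application of the rule is therefore a coloring sequence of $G$ whose seeds are the rows colored by columns of $\cl{B}$. Distinct seeds are colored by distinct nonzero columns. So every feasible $\cl{B}$ has at least $Z(G)$ nonzero columns.

Conversely, let $m\ge Z(G)$. Give each vertex of a smallest zero forcing set its own column with a single $*$, and leave all other columns zero. This pattern is feasible and has $Z(G)$ nonzero entries.

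\section{Proof of Proposition~\ref{prop:rails}}\label{app:rails}
We start with the upper bound. Take a timing and a partition into $\mu$ runs, and traverse each run in the direction of increasing $\tau$. Each station then has an incoming and an outgoing spacer. Seed the first station of each run and its incoming spacer. This uses at most $2\mu$ seeds.

Process the points in order of increasing $\tau$, breaking ties arbitrarily. We maintain that the stations of all processed points, and the spacers next to them, are black. Let $p$ be the next point and $v$ one of its stations. If $v$ is first in its run, then $v$ and its incoming spacer are seeds. Otherwise, the preceding station belongs to a processed point. That station and the incoming spacer of $v$ are black, so this spacer forces $v$ if $v$ is white. Once this is done for all stations of $p$, each has at most one white neighbor, its outgoing spacer, and can force it. Hence $Z(G)\le2\mu$.

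If a run is a whole line, the incoming spacer of its first station is a leaf and can force that station. The station then need not be seeded, which proves (a).

For (b), let $G$ have $n$ vertices. There are $n-z$ forces, and no vertex forces twice. So exactly $z$ vertices never force, and at most $2z$ vertices are irregular. A leaf that has been forced has no white neighbor, so every leaf is irregular.

A regular spacer $u$ is forced by one adjacent station $v$ and forces the other, $v'$. Let $p$ and $p'$ be their points. When $v$ forces $u$, both $v$ and its other neighbors are black, so all stations of $p$ are black. Since $v'$ is colored after $u$, we have $\tau(p)<\tau(p')$.

Suppose that both spacers next to a station are regular. Then both path edges at that station carry a force. The station is forced at most once and forces at most once, so one of these forces enters it and the other leaves it. Thus, between consecutive irregular spacers, all forces through spacers have the same direction, and $\tau$ strictly increases in that direction. This proves (b). There are fewer runs than irregular spacers, so $\mu\le2Z(G)$.

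\section{Proof of Proposition~\ref{prop:checker}}\label{app:checker}
\emph{Part (a).} A timing follows $y$ on all steps of a test exactly when $\tau(p_{i+1})-\tau(p_i)$ has the strict sign $e_iy(\omega_i)$ for every $i$. These differences sum to zero, and they are otherwise unconstrained. So such a timing of the points of the test exists if and only if the signs are not all equal.

\emph{Part (b).} For each passed test, choose a timing as above and rescale it into $[0,1/2]$. Give the points of failed tests the value $0$. Number the equality tests $1,\ldots,E$ in the fixed order. Add $-\eta(E+1-i)$ to both points of the $i$th equality test, where $\eta$ is the value of $y$ on its class. Give the first point of the track of $\omega$ the value $-y(\omega)(E+1)$.

Along the track of $\omega$, the integer parts of successive pieces, multiplied by $y(\omega)$, strictly increase. The fractional parts lie in $[0,1/2]$. So the timing also follows $y$ on the steps between pieces. An increasing affine map moves all values into $[0,1)$.

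\emph{Part (c).} The number $S+\xi(\sigma)+2c$ is odd, so its sign is defined. It is constant on each variable class, and it equals $S+1+2c$ throughout $H_c$. Hence the equality tests are passed.

Consider a clause test at level $c$. If $S+2c\ne0$, then $|S+2c|\ge2$ and $y_S(C_\top,c)=y_S(C_\bot,c)$. The first two signed values then differ. If $S+2c=0$, then $y_S(\sigma,c)=\xi(\sigma)$. The first two signed values are $-1$, and a true literal of $C$ gives the signed value $+1$. The test is passed in both cases.

If $|S|<2M$, then $|S|\le2M-2$. So $y_S(C_\top,-M)=-1$ and $y_S(C_\bot,M)=+1$, and the end tests are passed.

\emph{Part (d).} Let $h_c$ be the value of $y$ on $H_c$. Then $y(C_\top,c)=h_c$ and $y(C_\bot,c)=h_{c-1}=-h_c$. The first two signed values of each clause test at level $c$ are therefore $-h_c$. Assign to each variable $h_c$ times the value of $y$ on its class at level $c$. The test of $C$ is failed exactly when $e(C_i)h_cy(C_i,c)=-1$ for $i=1,2,3$. This says that the assignment falsifies $C$.

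\emph{Part (e).} First let $y$ be constant on each class. The two channels of an end test lie in $H_{-M}$ and $H_{M-1}$. If $h_{-M}=h_{M-1}$, all $r$ end tests are failed. Otherwise $h_{c-1}\ne h_c$ for some $|c|<M$, and part (d) gives at least $\gamma r$ failed clause tests.

For a general $y$, replace its values on each class by a majority value, and let $b$ be the number of channels changed. By Theorem~\ref{thm:exp}, $y$ fails at least $b$ equality tests. The new orientation fails at least $\gamma r$ clause or end tests. Each changed channel lies in at most one of these, so $y$ fails at least $\gamma r-b$ of them. In total, $y$ fails at least $\gamma r$ tests.

The arguments for (a)--(d) do not require the end tests to be present.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Apply Theorem~\ref{thm:pcp} to $\psi$. Let $\varphi$ be the conjunction of the resulting formula with a copy on new variables in which every literal is negated, and let $r$ be its number of clauses. If $\psi$ is unsatisfiable, every assignment falsifies at least $\gamma r$ clauses of $\varphi$. If $\psi$ is satisfiable, use a satisfying assignment on the first half and its negation on the second. This satisfies $\varphi$, and its map $\xi$ equals $+1$ on exactly half of $\Sigma$.

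Let $G$ be the graph built from $\varphi$ in Section~\ref{sec:product}. The numbers of copies and routes are
\begin{align*}
U&=s(5r)^{s-1}R,\\
K&=(5r)^s(2M+1)R\le 15\,rUM/s .
\end{align*}
Each route has at most $s(2d+3)$ entries, and $r$ is polynomial in $\nu$. So $G$ has between $5^s$ and $\nu^{O(s)}$ vertices and can be built in time $\nu^{O(s)}$. Put
\[
k=64\,rUM/s .
\]

\emph{The satisfiable case.} For a copy $(j,x_{-j},q)$, define the integers
\begin{equation}\label{eq:ST}
S=\sum_{i\ne j}\xi(x_i),\qquad
T=2q+\sum_{i\ne j}(j-i)\,\xi(x_i).
\end{equation}
Both depend only on the copy, and $S$ is even because $s$ is odd. Apply Proposition~\ref{prop:checker}(b) to the orientation $y_S$, and add $T$ to the resulting timing of this copy. Doing so for every copy defines a timing $\tau$ of all points.

Consider a route $(x,c,q_0)$, and put
\[
\lambda=2c+\sum_{i=1}^{s}\xi(x_i).
\]
This integer is odd, so $|\lambda|\ge1$. Call a step $(p,p')$ of the route \emph{good} if $\lambda(\tau(p')-\tau(p))>0$, and \emph{bad} otherwise. We count the bad steps.

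First consider the steps between copies. Let $T_j$ be the value of $T$ at the $j$th copy on the route. The term $i=j$ omitted from the formula for $T$ in \eqref{eq:ST} has coefficient zero, so
\[
T_j=2q_j+\sum_{i=1}^{s}(j-i)\,\xi(x_i).
\]
Since $(s-1)|c|<R$, equation \eqref{eq:route} gives $q_{j+1}-q_j=c$ for all but at most one $j\in\{1,\ldots,s-1\}$. Whenever it does, $T_{j+1}-T_j=\lambda$. The timing of the $j$th copy takes values in $[T_j,T_j+1)$, so the step to the next copy is then good. Each route thus has at most one bad step between copies.

Next consider the steps inside a copy. In its $j$th copy, the route uses the channel $(x_j,c)$, and
\[
y_S(x_j,c)=\sgn\bigl(S+\xi(x_j)+2c\bigr)=\sgn\lambda .
\]
So such a step can be bad only if it is a step of a failed test. By Proposition~\ref{prop:checker}(c), a copy with $|S|<2M$ has no bad steps. Any other copy has at most $2r$, all in its end tests.

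For a uniformly random copy, $S$ is a sum of $s-1$ independent uniform signs. Hoeffding's inequality~\cite{hoeffding} gives
\[
\Pr\bigl[|S|\ge2M\bigr]\le2\exp\Bigl(-\frac{(2M)^2}{2(s-1)}\Bigr)\le\frac{2}{s^2}.
\]
Cut the line between routes and at every bad step. The pieces are runs, so
\[
\mu\le2K+2r\cdot\frac{2U}{s^2}\le\frac{32\,rUM}{s}.
\]
Proposition~\ref{prop:rails} now gives $Z(G)\le k$.

\emph{The unsatisfiable case.} Take any timing and any partition of the line into runs. Call a track \emph{broken} if it does not lie within one run. Fix a copy, and give each unbroken track the direction of its run, with $+1$ for increasing. Extend these values arbitrarily to an orientation $y$ of the copy.

By Proposition~\ref{prop:checker}(e), $y$ fails at least $\gamma r$ tests. By Proposition~\ref{prop:checker}(a), each failed test involves a broken track. A track takes part in at most $d+1$ tests, so the copy has at least $\gamma r/(d+1)$ broken tracks. The tracks of all copies are disjoint blocks of the line, and each broken track contains a boundary between runs. Hence
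\[
Z(G)\ge\frac{\mu}{2}\ge\frac{\gamma rU}{2(d+1)}
=\frac{\gamma s}{128(d+1)M}\,k .
\]
Since $M\le2\sqrt{s\log s}$, the theorem holds with $\kappa=\gamma/(256(d+1))$.

\section{Proof of Theorem~\ref{thm:zf}}\label{app:zf}
An approximation with ratio less than $\kappa\sqrt{s/\log s}$ separates the two cases of Theorem~\ref{thm:gap}. A polynomial-time one therefore decides satisfiability in time $\nu^{O(s)}$. It remains to choose $s$.

For the first part, let $s\ge3$ be the least odd integer that is at least $(\log\nu)^{1/\epsilon}$. Then $\log n=O(s\log\nu)=O(s^{1+\epsilon})$, and so
\[
(\log n)^{1/2-\epsilon}=O\bigl(s^{1/2-\epsilon/2}\bigr)=o\bigl(\sqrt{s/\log s}\bigr).
\]
The assumed algorithm would decide satisfiability, and hence every problem in NP, in time $2^{(\log\nu)^{O(1)}}$.

For the second part, let $\psi$ be a 3CNF formula on $v$ variables with no repeated clauses, so that $\nu=v^{O(1)}$. Let $s\ge3$ be the least odd integer that is at least $\sqrt v$. Then $s\le\log n\le a\,s\log s$ for an absolute constant $a$, and
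\[
\frac{\sqrt{\log n}}{\log\log n}\le\sqrt a\,\sqrt{s/\log s}.
\]
Take $\kappa_0=\kappa/(2\sqrt a)$. The assumed algorithm would decide satisfiability of $\psi$ in time $2^{O(\sqrt v\log v)}$, contrary to ETH.

\section{Proof of Theorem~\ref{thm:mod}}\label{app:mod}
\emph{The instance.} Let $\varphi$ be a 3CNF formula with $r$ clauses. Build its checker with $M=1$ and without end tests. Regard its $15r$ tracks as separate lines, called the \emph{main lines}. Fix a clause $C$, and let $\alpha$ and $\beta$ be the lines of the channels $(C_\top,0)\in H_0$ and $(C_\bot,0)\in H_{-1}$.

Let $W$ be a large integer. At the start of $\alpha$, insert $W$ new \emph{guard} points followed by $W$ new \emph{meeting} points. At the end of $\beta$, append $W$ new meeting points followed by $W$ new guard points. For each meeting point, add a \emph{short line} consisting of that point alone. Let $G$ be the graph of this rail system, and let $m=15r+2W$ be its number of lines.

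The graph has $n=14W+O(r)$ vertices, and $m\le n$. We choose $W$ polynomial in $r$ and large enough that
\[
W\ge30r,\qquad n\le15W,\qquad 15r\le n^{\epsilon}.
\]
Let $\bar{\cl{A}}=\cl{A}(G)$. The pattern $\bar{\cl{B}}$ has $15r$ zero columns and one further column for each short line. That column has a $*$ at one leaf of the short line and at all $2W$ guard stations, and $0$ elsewhere.

Suppose that an orientation is constant on each class and passes all tests. The timing from Proposition~\ref{prop:checker}(b) extends monotonically over the new parts of $\alpha$ and $\beta$. Every line is then a run. By Proposition~\ref{prop:rails}(a), we obtain a zero forcing set of size $m$ by taking the early leaf of each main line and either leaf of each short line.

The orientation $y\equiv+1$ passes all tests, whether or not $\varphi$ is satisfiable. It yields a zero forcing set of size $m$, and hence a feasible pattern, which we supply with the instance.

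\emph{The satisfiable case.} Use the orientation $y_0$ from \eqref{eq:yS}. It is $+1$ on $\alpha$ and $-1$ on $\beta$, so both lines have their guards at the early end. Use the $15r$ zero columns to place one $*$ at the early leaf of each main line.

These columns color their leaves. Forces then travel through all guard stations, since these stations have degree two. Each remaining input column now has exactly one nonzero entry in a white row, at the leaf of its short line, and colors that leaf. The black vertices now contain a zero forcing set. So the modified pattern is feasible, and
\[
\opt(\bar{\cl{A}},\bar{\cl{B}})\le15r\le n^\epsilon .
\]

\emph{The unsatisfiable case.} Let $\cl{B}$ be feasible. As in Appendix~\ref{app:link}, it gives a coloring sequence whose seeds are colored by distinct columns of $\cl{B}$. There are at most $m$ seeds, and $G$ has $2m$ leaves. By Proposition~\ref{prop:rails}(b), all other vertices are regular and every line is a run.

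Let $y$ record the directions of the main lines. By Proposition~\ref{prop:checker}(a), $y$ passes all tests. The expanders are connected, so $y$ is constant on each class. Since $\varphi$ is unsatisfiable, Proposition~\ref{prop:checker}(d) shows that $y$ has the same value on $H_{-1}$ and $H_0$. Let $L=\beta$ if this value is $+1$, and $L=\alpha$ otherwise. In either case, the forces along $L$ pass all its $W$ meeting stations before they color any of its $W$ guard stations.

Let $v$ be a meeting station of $L$, and let $v'$ be its neighbor on the short line. When $v$ forces the next spacer, $v'$ is already black and all guard stations of $L$ are white. The vertex $v'$ is regular, so it was forced. It was not forced by $v$, which forces a spacer, so it was forced by one of its leaves. That leaf was black before its only neighbor, so it is a seed.

Thus $W$ distinct seeds on short lines are colored while all guard stations of $L$ are white. Each of the $W$ columns that color them must be $0$ in all $W$ of these guard rows. At least $W-15r\ge W/2$ of these columns have $*$ in all those rows in $\bar{\cl{B}}$. Therefore
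\[
\dist(\cl{B},\bar{\cl{B}})\ge W^2/2\ge n^2/450,
\]
which completes the proof.

\begin{thebibliography}{99}
\bibitem{mayeda} H.~Mayeda and T.~Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, 1979.
\bibitem{jia} J.~Jia, H.~J. van Waarde, H.~L. Trentelman, and M.~K. Camlibel, ``A unifying framework for strong structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{joseph} G.~Joseph, S.~Moothedath, and J.~Lin, ``Minimal input structural modifications for strongly structural controllability,'' arXiv:2311.05653, 2023.
\bibitem{aim} AIM Minimum Rank--Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol.~428, 2008.
\bibitem{monshizadeh} N.~Monshizadeh, S.~Zhang, and M.~K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
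\bibitem{aazami} A.~Aazami, ``Hardness results and approximation algorithms for some problems on graphs,'' Ph.D. thesis, University of Waterloo, 2008.
\bibitem{yang} B.~Yang, ``Fast-mixed searching and related problems on graphs,'' \emph{Theoret. Comput. Sci.}, vol.~507, 2013.
\bibitem{chapman} A.~Chapman and M.~Mesbahi, ``On strong structural controllability of networked systems: A constrained matching approach,'' in \emph{Proc. Amer. Control Conf.}, 2013.
\bibitem{trefois} M.~Trefois and J.-C. Delvenne, ``Zero forcing number, constrained matchings and strong structural controllability,'' \emph{Linear Algebra Appl.}, vol.~484, 2015.
\bibitem{abbas} W.~Abbas, M.~Shabbir, Y.~Yaz{\i}c{\i}o\u{g}lu, and X.~Koutsoukos, ``On zero forcing sets and network controllability: Computation and edge augmentation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~11, 2024.
\bibitem{yashashwi} K.~Yashashwi, S.~Moothedath, and P.~Chaporkar, ``Minimizing inputs for strong structural controllability,'' in \emph{Proc. Amer. Control Conf.}, 2019.
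\bibitem{cameron} B.~Cameron, J.~Janssen, R.~Mathew, and Z.~Zhang, ``An approximation algorithm for zero forcing,'' arXiv:2402.08866, 2024.
\bibitem{olshevsky} A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
\bibitem{mishra} S.~Mishra, ``On the maximum uniquely restricted matching for bipartite graphs,'' \emph{Electron. Notes Discrete Math.}, vol.~37, 2011.
\bibitem{stilp} A.~Aazami and K.~Stilp, ``Approximation algorithms and hardness for domination with propagation,'' \emph{SIAM J. Discrete Math.}, vol.~23, 2009.
\bibitem{goettlicher} M.~G\"ottlicher, L.~Hofmann, and C.~Niederbudde, ``From FPT to W[P]: Classifying zero forcing, power domination and their variants,'' arXiv:2609.29966, 2026.
\bibitem{dfvs} OpenAI, ``Constant-factor hardness of directed feedback vertex set,'' preprint, github.com/openai/math, 2026.
\bibitem{as} S.~Arora and S.~Safra, ``Probabilistic checking of proofs: A new characterization of NP,'' \emph{J. ACM}, vol.~45, 1998.
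\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{dinur} I.~Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol.~54, 2007.
\bibitem{eth} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
\bibitem{barioli} F.~Barioli \emph{et al.}, ``Zero forcing parameters and minimum rank problems,'' \emph{Linear Algebra Appl.}, vol.~433, 2010.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{opatrny} J.~Opatrny, ``Total ordering problem,'' \emph{SIAM J. Comput.}, vol.~8, 1979.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
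\end{thebibliography}
\end{document}
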